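# Manifold Preservation versus Connectivity in Weighted Manifold Clustering: A Lower Bound on Spheres and a Window for Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted manifold clustering (WMC) represents each sample by a distance-weighted Lasso and clusters the resulting graph. Its existing theory gives conditions under which no edge joins different manifolds. We show that this theory cannot in general be strengthened to say that the connected components are the clusters.

Our example consists of noiseless Poisson samples of intensity $n$ on two concentric spheres of dimension $d\ge2$. With high probability, every value of the regularization parameter either creates a false edge or leaves $\Omega(\log^2 n)$ components. This holds for linear weights at any ratio of radii, and for exponential weights at ratios up to $\sqrt2$. It allows any affine penalty $\eta\ge1$, and any pointwise tuning that is, up to a constant factor, nondecreasing in the nearest-neighbor distance.

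Curves behave differently. For disjoint smooth closed curves, with unnormalized weights and $\eta\ge n^4$, the components equal the clusters with high probability when $n^{3/2}\ll\lambda\ll n^2/\log^2n$. Both orders are sharp, the upper one already for two circles.

## 1 Introduction

Manifold clustering asks for a partition of data according to the low-dimensional manifolds that generated it. Self-expressive methods write each sample as a sparse combination of the others and join it to the samples it uses [2, 3]. Ideally, the resulting graph has no edges between clusters and is connected within each cluster.

For linear subspaces, the first property is well understood [2, 4, 5]. The second is more delicate. Nasihatkon and Hartley [6] constructed disconnected examples for subspaces of dimension at least four. Later work addresses the problem by merging components [7] or by changing the regularizer [8].

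For nonlinear manifolds, Shinde, Ding, Robinson and Vidal [1] proposed solving, for each sample $y$,

$$\min_c\ \sum_j w(|x_j-y|)\,|c_j|+\frac{\lambda_y}{2}\Big[\big|y-\textstyle\sum_jc_jx_j\big|^2+\eta\big(1-\sum_jc_j\big)^2\Big],\tag{WMC}$$

where $x_j$ ranges over the other samples and $w$ is increasing. They give sufficient conditions for the solution to be *manifold preserving*, meaning supported on the manifold of $y$. They expect this property to lead to correct clustering, and they ask whether a parameter meeting their conditions exists and has a closed form. We study the question that underlies theirs.

**Question 1.** *Given disjoint smooth manifolds and sufficiently many noiseless random samples, is there a parameter for which the components of the WMC graph are the clusters?*

Two extreme features of the sample pull the parameter in opposite directions. Suppose that the nearest neighbor of $y$ is at distance $s$.

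- Curvature leaves a residual of order at least $s^2$ in a convex representation of $y$. Once $\lambda s^2$ is large, it pays to cancel this residual with another manifold. The most isolated sample therefore requires $\lambda\lesssim(n/\log n)^{2/d}$.
- If $\lambda s$ is small and the other samples are much farther away, then $y$ uses only its nearest neighbor. The closest pairs are about $n^{-2/d}$ apart, so they look beyond each other only when $\lambda\gtrsim n^{2/d}$.

The requirements miss each other by a logarithmic factor. This alone does not disconnect the graph, since other samples may select the close pair. On curves, that is exactly what happens. Our main task is to show that when $d\ge2$, a positive fraction of the close pairs are selected by no other sample on their manifold.

### 1.1 Contributions

- *Lower bound:* On concentric spheres of dimension $d\ge2$, we prove a trade-off between false edges and components (Theorem 1). It covers both weights and the tuning rules of [1], under the restrictions on radii and $\eta$ in Assumption 2. It holds simultaneously for all parameter values, so tuning with the true labels does not avoid it.
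- *Exact clustering of curves:* For $d=1$ and $\eta\ge n^4$, we answer Question 1 affirmatively with an explicit parameter, and we determine the orders of both ends of the valid range (Theorem 2).

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm and $s_y$ for the distance from $y$ to the nearest other sample. The letter $C$ denotes positive constants that may change from line to line. These constants, and those implicit in $\lesssim$ and $\asymp$, depend only on the manifolds and on the number $K$ below. All $o(1)$ terms are uniform in the sample $y$ and in the parameters. "With high probability" means with probability tending to one as $n\to\infty$.

**Outline.** Section 2 states the results, and Section 3 discusses their scope. Appendix A contains the proofs, which use no result of [1]. Appendix B reviews related work.

## 2 Model and Theoretical Analysis

### 2.1 Definitions and assumptions

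We consider the two weights of [1]:

$$w(r)=r\quad\text{(linear)},\qquad w(r)=\tfrac12e^{2r}\quad\text{(exponential)}.$$

In [1] the weights are divided by their sum. Using a parameter $\lambda$ with that normalization is the same as taking $\lambda_y=\lambda\sum_kw(|x_k-y|)$ here. We allow $\eta=\infty$, which means imposing $\sum_jc_j=1$.

**Assumption 1.** *The samples on the different manifolds form independent Poisson processes, each of intensity $n$ per unit volume.*

**Definition 1 (WMC graph).** *Choose an optimal solution of (WMC) for each sample. We say that $y$ selects $x_j$ if $c_j\ne0$ in the solution for $y$. The graph $\Gamma$ joins two samples when at least one of them selects the other.*

**Assumption 2.** *The inner manifold $\mathcal M_1$ and the outer manifold $\mathcal M_2$ are the spheres of radii $1$ and $R>1$ about the origin of $\mathbb R^{d+1}$. For exponential weights, $R\le\sqrt2$. The affine penalty satisfies $\eta\in[1,\infty]$.*

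**Definition 2 (Monotone tuning).** *A family $(\lambda_y)$ of positive numbers is $K$-monotone if $\lambda_y\le K\lambda_{y'}$ for all inner samples $y,y'$ with $s_y\le s_{y'}$. The family may depend on the data.*

**Remark 1.** Definition 2 includes the following choices.

1. *A common parameter.* This is 1-monotone. With normalized weights it is $K$-monotone for a fixed $K$, because with high probability all the normalizing sums are of order $n$.
2. *A common multiple of $\lambda_0(y)$,* the threshold above which the solution for $y$ is nonzero (see [1, Appendix B.2]). For finite $\eta$,
$$\lambda_0(y)=\min_j\frac{w(|x_j-y|)}{|x_j\cdot y+\eta|}\in\Big[\frac{w(s_y)}{R+\eta},\frac{w(s_y)}{\eta}\Big]$$
once $s_y\le1$. This tuning is therefore $(R+1)$-monotone.

### 2.2 Dimension two and higher: a lower bound

Let $F$ be the number of inner samples that select an outer sample. Let $Q$ be the number of components of the subgraph of $\Gamma$ induced by the inner samples. If the components of $\Gamma$ are the clusters, then $F=0$ and $Q=1$.

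**Theorem 1.** *Let Assumptions 1 and 2 hold with $d\ge2$, and fix $K\ge1$. For each $t\in[1,\log n]$, the following holds with probability at least $1-C/t^2-o(1)$, where $o(1)$ is uniform in $t$. For every $\eta\in[1,\infty]$, every $K$-monotone tuning and every choice of optimal solutions,*

$$F\ge ne^{-t}\qquad\text{or}\qquad Q\ge t^2/C.$$

Taking $t=\log n$, or taking $t$ to be a large constant, gives the two ends of the trade-off.

**Corollary 1.** *In the setting of Theorem 1, the following hold simultaneously for all the parameters and solutions allowed there.*

*(a) With high probability, $F=0$ implies $Q\ge(\log n)^2/C$.*

*(b) For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, with probability at least $1-\varepsilon-o(1)$, $Q=1$ implies $F\ge n/C_\varepsilon$.*

**Remark 2.** In this example, any condition that certifies manifold preservation at every sample also certifies disconnection. The graph Laplacian then has a kernel of dimension $\Omega(\log^2n)$, so its two lowest eigenvectors are not determined. Normalizing, symmetrizing or sparsifying the coefficients cannot reconnect the graph.

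The clustering problem itself is easy. With high probability, joining all samples at distance less than $(R-1)/2$ recovers both clusters. For linear weights, the gap $R-1$ may even be arbitrarily large.

### 2.3 Dimension one: a window for exact clustering

**Theorem 2.** *Let Assumption 1 hold for finitely many disjoint, smooth, embedded closed curves in $\mathbb R^D$. Use either weight, fix $K\ge1$, and let $\eta\in[n^4,\infty]$. Let $\Lambda=\Lambda_n\ge1$ be deterministic, and suppose that $\Lambda\le\lambda_y\le K\Lambda$ for all $y$. There is a constant $C$ such that the following hold for every choice of optimal solutions.*

*(a) If $\Lambda/n^{3/2}\to\infty$ and $\Lambda\le n^2/(C\log^2n)$, then with high probability the components of $\Gamma$ are exactly the clusters.*

*(b) If $\Lambda/n^{3/2}\to0$, then the number of components of $\Gamma$ tends to infinity in probability.*

*(c) If the curves are the circles of Assumption 2 and $\Lambda\ge Cn^2/\log^2n$, then $F\ge1$ with high probability.*

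With the normalized weights of [1], the choice $\lambda=n^{3/4}$, $\eta=n^4$ satisfies (a). It requires no knowledge of the curvature or the separation.

The parameters in Theorem 2 are all allowed in Theorem 1. Thus the answer to Question 1 changes between $d=1$ and $d=2$.

## 3 Discussion

On the spheres of Assumption 2 with $d\ge2$, no sharper analysis and no monotone tuning can make the WMC graph ideal. An exact clustering guarantee there needs an additional ingredient.

Our lower bound concerns the support graph. It does not exclude recovery after thresholding small coefficients or merging small components. It also does not cover tunings that greatly increase $\lambda_y$ at close pairs, or the normalized dictionary of [3].

We have not proved that $O(\log^2n)$ components can be achieved with $F=0$, so the optimal order in Corollary 1(a) remains open. The exponent in the condition $\eta\ge n^4$ has not been optimized.

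## References

[1] N. Shinde, T. Ding, D. P. Robinson and R. Vidal. Geometric analysis of nonlinear manifold clustering. *NeurIPS*, 2024.

[2] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE TPAMI*, 2013.

[3] E. Elhamifar and R. Vidal. Sparse manifold clustering and embedding. *NeurIPS*, 2011.

[4] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.

[5] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *JMLR*, 2016.

[6] B. Nasihatkon and R. Hartley. Graph connectivity in sparse subspace clustering. *CVPR*, 2011.

[7] Y. Wang, Y.-X. Wang and A. Singh. Graph connectivity in noisy sparse subspace clustering. *AISTATS*, 2016.

[8] C. You, C.-G. Li, D. P. Robinson and R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. *CVPR*, 2016.

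[9] H. Peng and N. G. Pavlidis. Weighted sparse subspace representation. arXiv:2106.04330.

[10] M. Mueller, J. M. Murphy and A. Tasissa. Locality regularized reconstruction: Structured sparsity and Delaunay triangulations. arXiv:2405.00837.

[11] P. Balister, B. Bollobás, A. Sarkar and M. Walters. Connectivity of random $k$-nearest-neighbour graphs. *Advances in Applied Probability*, 2005.

[12] E. Arias-Castro. Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Transactions on Information Theory*, 2011.

[13] N. García Trillos, P. He and C. Li. Large sample spectral analysis of graph-based multi-manifold clustering. arXiv:2107.13610.

[14] H. Chen and C. Li. Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892.

[15] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## A Proofs

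Throughout, $n$ is large. Write $w=w_0+\varphi$, where $w_0=w(0)\in\{0,\frac12\}$. Then $\varphi'\ge1$, the ratio $\varphi(r)/r$ is nondecreasing, and $\varphi(r)=r+O(r^2)$. Set

$$h=n^{-1/d},\qquad \zeta=C_0h(\log n)^{1/d},$$

where $C_0$ is a large constant.

We compute expected counts by the Mecke formula [15, Chapter 4]. For a Poisson process $X$ of intensity $n$ and a measurable function $H\ge0$, it states that

$$\mathbb E\sum_{y_1,\dots,y_k\in X\text{ distinct}}H(y_1,\dots,y_k,X)=n^k\!\int\mathbb E\,H(y_1,\dots,y_k,X\cup\{y_1,\dots,y_k\})\,dy_1\cdots dy_k.$$

### A.1 Optimality conditions

Fix $y$, and abbreviate $\lambda=\lambda_y$, $s=s_y$ and $r_j=|x_j-y|$. Given $c$, define

$$m=\sum_jc_j,\qquad g=\lambda\Big(y-\sum_jc_jx_j\Big),\qquad\tau=\lambda\eta(1-m),\qquad f(x)=\tau+g\cdot x.$$

When $\eta=\infty$, $\tau$ is the multiplier of the constraint $m=1$, and $1/\eta=0$. The optimality conditions are

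$$|f(x_j)|\le w(r_j)\ \text{ for all }j,\qquad f(x_j)=\operatorname{sgn}(c_j)\,w(r_j)\ \text{ if }c_j\ne0.\tag{A.1}$$

A function $f$ that certifies one optimal solution certifies all of them. In particular, a sample at which the inequality is strict is never selected.

Put $a=f(y)$ and $\alpha=a-w_0$. The definitions give

$$\lambda\sum_jc_j(x_j-y)=-g+\tau y/\eta.\tag{A.2}$$

Evaluating $\sum_jc_jf(x_j)$ with (A.1) gives

$$a=\sum_j|c_j|w(r_j)+(|g|^2+\tau^2/\eta)/\lambda\ \ge0.\tag{A.3}$$

Condition (A.1) also shows that

$$c_j<0\quad\Longrightarrow\quad|g|\ge(w(r_j)+a)/r_j\ge1.\tag{A.4}$$

**Lemma 1 (Close pairs).** *Suppose that the nearest neighbor $y'$ of $y$ is at distance $s\le1/10$, that $\lambda s\le1/10$, and that all other samples are farther than $3s$ from $y$. Assume either that $|y|=|y'|=1$ and $\eta\ge1$, or that the setting is that of Theorem 2. Then $y$ selects no sample other than $y'$.*

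*Proof.* Solve (WMC) with $y'$ as the only available sample. For this solution, $g=\lambda(y-y')+\tau y'/\eta$. The inequality $|f(y')|\le w(s)$ gives

$$|\tau|(1+|y'|^2/\eta)\le w(s)+\lambda|(y-y')\cdot y'|.$$

In the first case, $|\tau|/\eta\le(w(s)+\lambda s^2/2)/2<0.4$. In the second, $|\tau||y'|/\eta=o(1)$. In both cases $|g|\le1/2$. A sample $x$ at distance $r>3s$ from $y$ therefore satisfies

$$|f(x)|\le w(s)+(r+s)/2<w(s)+r-s\le w(r).$$

Hence $f$ certifies optimality in the full problem, with strict inequality at every sample other than $y'$. ∎

### A.2 The solution at an inner sample

Let Assumption 2 hold, with $d\ge1$. Let $\Omega_1$ be the event that every point of each sphere is within $\zeta$ of a sample on that sphere. A union bound over a net shows that $\Omega_1$ holds with high probability. Everything in this subsection is deterministic on $\Omega_1$.

Fix an inner sample $y$. Every point of $\mathcal M_1$ is within $3\zeta$ of an inner sample other than $y$, so $s\le3\zeta$. Let $P$ be the orthogonal projection onto $y^\perp$, and write $g=g_T+Gy$ with $g_T=Pg$. Then $\tau=a-G$, and the normal component of (A.2) is

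$$\lambda\sum_jc_j\,y\cdot(y-x_j)=G-\tau/\eta=G(1+1/\eta)-a/\eta.\tag{A.5}$$

For inner samples, $y\cdot(y-x_j)=r_j^2/2$.

We use the polar coordinates

$$x(r,u)=(1-r^2/2)\,y+r\,q(r)\,u,\qquad q(r)=\sqrt{1-r^2/4},$$

where $u\in y^\perp$ is a unit vector. The point $x(r,u)$ lies on $\mathcal M_1$ at distance $r$ from $y$, and

$$f(x(r,u))-w(r)=\alpha-r\Psi(r,u),\qquad\Psi(r,u)=\frac{\varphi(r)}r+\frac{Gr}2-q(r)\,g_T\cdot u.\tag{A.6}$$

Call $y$ *irregular* if the weights are linear and $s<C_1\zeta^2$, where $C_1$ is fixed in the next proof. Otherwise call $y$ *regular*.

**Lemma 2 (Dual bounds).** *We have $|\tau|+|g|\le C$. If $c\ne0$, then the following also hold.*

*(a) $2s/3\le\alpha\le Cs$ and $|g_T|\le1+o(1)$.*

*(b) If $y$ is regular, then $c\ge0$ and $G\ge-C_2\sqrt\alpha$ for a constant $C_2>0$.*

*Proof.* The maximum of $|f|$ on $\mathcal M_1$ is $|\tau|+|g|$. Comparing a maximizer with a nearby sample gives $(1-3\zeta)(|\tau|+|g|)\le w(2)$, which proves the first claim.

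(a) The constraint at the nearest neighbor gives $\alpha\le\varphi(s)+|g|s\le Cs$.

For the lower bound, we may suppose that $\alpha<s$. Then every term $c_j\,g\cdot(x_j-y)$ is nonnegative, because $g\cdot(x_j-y)$ equals $\varphi(r_j)-\alpha$ when $c_j>0$ and $-w(r_j)-a$ when $c_j<0$. Taking the inner product of (A.2) with $g$ yields

$$|g|^2\le(a-G)G/\eta\le a^2/4.$$

Since $0\le a\le\frac12+o(1)$, we obtain $|g|\le1/3$. By (A.4), some coefficient $c_j$ is positive. For this index, $\alpha=\varphi(r_j)-g\cdot(x_j-y)\ge2r_j/3\ge2s/3$.

If $g_T\ne0$, apply (A.1) at a sample within $\zeta$ of $x(\sqrt\zeta,g_T/|g_T|)$. As $\alpha>0$, this gives $|g_T|\sqrt\zeta\le\sqrt\zeta+C\zeta$.

(b) *Exponential weights.* Suppose that $G<0$. At an inner sample, $f(x_j)\ge-|g_T|r_j>-w(r_j)$, because $w(r)\ge\frac12+r$. Thus $c_j\ge0$ at inner samples.

A selected outer sample has $r_j\ge R-1$. With $\sigma=\operatorname{sgn}c_j$, it satisfies

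$$\sigma g\cdot(x_j-y)\ge\varphi(r_j)-\alpha>|g_T|r_j.$$

Hence $\sigma G\,y\cdot(x_j-y)>0$, and so $c_j\,y\cdot(y-x_j)>0$. The left side of (A.5) is now nonnegative, while the right side is negative. This contradiction proves that $G\ge0$.

If $g\neq0$, the ray from $y$ in direction $g$ therefore meets $\mathcal M_2$ at a distance between $R-1$ and $\sqrt{R^2-1}\le1$. The constraint at a sample near that point gives $|g|\le\varphi(1)+C\zeta<3.3$. By (A.4) and $a\ge\frac12$, a negative coefficient would require

$$|g|\ge\inf_{r>0}\frac{e^{2r}+1}{2r}>3.5.$$

Thus $c\ge0$.

*Linear weights.* If $g\ne0$, some outer sample is seen from $y$ at an angle at most $C\zeta$ from $g$. Its distance from $y$ is at most $R+1$, so its constraint gives

$$|g|\le1-\frac{\alpha}{R+1}+C\zeta^2.\tag{A.7}$$

This bound does not use regularity, and it is trivial when $g=0$. By (a), we can fix $C_1$ so that $|g|<1$ whenever $y$ is regular. Then $c\ge0$ by (A.4).

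If $G<0$, then (A.5) provides a selected sample with $y\cdot(x_j-y)>0$, which must be an outer sample. Its direction $u=(x_j-y)/r_j$ satisfies $g\cdot u=1-\alpha/r_j$. Hence $|g-u|^2\le2\alpha/(R-1)$, and $G\ge u\cdot y-|g-u|\ge-C_2\sqrt\alpha$. ∎

**Lemma 3 (Isolated samples).** *If $y$ is regular and selects no outer sample, then $\lambda s^2\le C$.*

*Proof.* Since $c\ge0$, equation (A.5) gives $\lambda ms^2/2\le C$. Moreover, $\lambda m=\lambda-\tau/\eta\ge\lambda-C$. ∎

The next three lemmas restrict which inner samples $y$ can select, whatever the value of $\lambda$. In them, $d\ge2$.

**Lemma 4 (An edge requires an empty region).** *Let $y$ be regular and select $x(r_0,u_0)$. Then $r_0=o(1)$. Moreover, there is no sample $x(r,u_0\cos\theta+v\sin\theta)$ with*

$$0<r<r_0,\qquad0\le\theta\le1,\qquad\theta^2<\frac{s(r_0-r)}{3rr_0},$$

*where $v$ is a unit vector orthogonal to $y$ and $u_0$ that satisfies $g_T\cdot v\ge0$.*

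*Proof.* The coefficient is positive, so $r_0\Psi(r_0,u_0)=\alpha$. Lemma 2 gives $\Psi(r_0,u_0)\ge1-q(r_0)-o(1)$. Since $\alpha=o(1)$, it follows that $r_0=o(1)$.

We claim that

$$\Psi(r,u_0)-\Psi(r_0,u_0)\le\frac{\alpha(r_0-r)}{2r_0^2}\qquad(0<r<r_0).\tag{A.8}$$

The left side is at most

$$\tfrac12C_2\sqrt\alpha\,(r_0-r)-\big(q(r)-q(r_0)\big)\,g_T\cdot u_0,$$

and $r_0(r_0-r)/8\le q(r)-q(r_0)\le r_0(r_0-r)$. There are two cases.

- If $r_0\ge8C_2\sqrt\alpha$, then $\Psi(r_0,u_0)=\alpha/r_0=o(1)$, and so $g_T\cdot u_0\ge1/2$. The displayed bound is then nonpositive.
- Otherwise, the displayed bound is at most $o(1)(r_0-r)$, while the right side of (A.8) is at least $(r_0-r)/(128C_2^2)$.

This proves (A.8). Consequently,

$$\alpha-r\Psi(r,u_0)\ge\frac{\alpha(r_0-r)}{2r_0}\ge\frac{s(r_0-r)}{3r_0}.$$

For $u=u_0\cos\theta+v\sin\theta$, we have $g_T\cdot u\ge g_T\cdot u_0-\theta^2$. By (A.6), $f>w$ throughout the stated region, so a sample there would violate (A.1). ∎

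**Lemma 5 (A pair does not select sideways).** *There is a constant $\varepsilon_0>0$ with the following property. Let $y$ be regular, with nearest neighbor $y'=x(s,v)$, and let all other samples be at distance at least $s/\varepsilon_0$ from $y$. Then $y$ selects no sample $x(r_0,u_0)$ with $|\angle(u_0,v)-\pi/2|\le1/10$.*

*Proof.* Suppose that $y$ selects such a sample, which necessarily differs from $y'$. Every selected inner sample $x(r,u)\ne y'$ has $\Psi(r,u)=\alpha/r\le C\varepsilon_0$. Thus

$$g_T\cdot u\ge1-C\varepsilon_0-o(1).$$

Since $|g_T|\le1+o(1)$, a small $\varepsilon_0$ ensures that $|g_T|\ge1/2$ and $\angle(u,g_T)\le1/10$.

We next show that every selected outer sample $x$ has $Px\neq0$ and $\angle(Px,g_T)\le1/10$. On $\mathcal M_2$, the function $H(z)=f(z)-w(|z-y|)$ has bounded first and second derivatives. It vanishes at $x$ and is nonpositive at all outer samples. Hence $H\le C\zeta$ on $\mathcal M_2$.

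Rotate $x$ about the axis through $0$ and $y$ until $Px$ points along $g_T$. This increases $H$ by $|g_T||Px|-g_T\cdot Px$. If the assertion failed, we would therefore have $|Px|\le C\zeta$, so that $x$ lies within $C\zeta$ of one of the points $\pm Ry$. At these points the gradient of $H$ along $\mathcal M_2$ is $g_T$. A step of length $\sqrt\zeta$ in that direction gives $H\ge\sqrt\zeta/2-C\zeta$, a contradiction.

Finally, let $\xi=v+g_T/|g_T|$. Since $\angle(v,g_T)\le\pi/2+1/5$, the vector $\xi$ has positive inner product with $v$, with $g_T$, and with every direction within angle $1/10$ of $g_T$. Take the inner product of (A.2) with $\xi$. The left side is positive, because $c\ge0$ and $c\ne0$. The right side equals $-g_T\cdot\xi<0$, a contradiction. ∎

**Lemma 6 (Irregular samples).** *Let $y$ be irregular, and let all samples other than its nearest neighbor $y'$ be at distance at least $h^{3/2}$ from $y$. Then every inner sample selected by $y$ is within $h^{1/5}$ of $y$.*

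*Proof.* We may assume that $c\ne0$, so $a=\alpha\le C\zeta^2$. For a selected sample $x_j\ne y'$, put $u_j=\operatorname{sgn}(c_j)(x_j-y)/r_j$. Then $g\cdot u_j\ge1-\alpha/r_j$. Together with (A.7), this gives

$$|g-u_j|\le\omega:=C\zeta h^{-3/4}=o(h^{1/5}).$$

Let $c'$ be the coefficient of $y'$, and let $B=1/\lambda+\sum_{x_j\ne y'}|c_j|r_j$. Equation (A.2) becomes

$$c'(y'-y)+Bg+O(B\omega)=(a-G)y/(\lambda\eta).$$

Its tangential component gives $|c'|s\le CB$. Its normal component then gives

$$\big(B+1/(\lambda\eta)\big)|G|\le|c'|s^2/2+CB\omega+aB\le CB\omega.$$

Thus $|G|\le C\omega$. A selected inner sample $x_j\neq y'$ therefore satisfies $r_j/2=|u_j\cdot y|\le|G|+\omega\le C\omega$. ∎

### A.3 Proof of Theorem 1

Call a pair of inner samples *tight* if their distance is less than $C_1\zeta^2$. Let $\Omega_2$ be the event that no tight pair has a third sample within $2h^{3/2}$, and no two disjoint tight pairs are within $2h^{1/5}$ of each other. The expected numbers of violations are $O(n^{-1/2}\log^2n)$ and $O(n^{-1/5}\log^4n)$. Hence $\Omega_1\cap\Omega_2$ holds with high probability.

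The deterministic deductions below are made on this event. The probability estimates do not condition on it. By enlarging $C$, we may assume that $t$ exceeds any fixed constant.

**Step 1: Few false edges force a small parameter.** Choose $\rho$ so that a geodesic ball of radius $2\rho$ in $\mathcal M_1$ has volume $t/(2n)$. Then $\rho^d\asymp t/n$, and $h\lesssim\rho\lesssim\zeta$.

Take $\asymp\rho^{-d}$ disjoint balls of radius $2\rho$. Independently, each has probability $\asymp n\rho^de^{-t/2}$ of containing exactly one sample, located within $\rho$ of its center. Such a sample has $s_y\ge\rho/2$ and is regular. The number of these samples is binomial, with mean $\gtrsim ne^{-t/2}\ge\sqrt n$. For large $t$, it is therefore at least $ne^{-t}$ with probability $1-o(1)$.

Suppose that $F<ne^{-t}$. Then one of these samples selects no outer sample. Lemma 3 and $K$-monotonicity imply that $\lambda_y\le C/\rho^2$ for every inner sample with $s_y\le\rho/2$. We can thus fix a deterministic $\delta\asymp\rho^2$, with $\delta<C_1\zeta^2$, such that

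$$F<ne^{-t}\ \text{ and }\ s_y\le\delta\quad\Longrightarrow\quad\lambda_ys_y\le1/10.\tag{A.9}$$

**Step 2: Cages.** Step 3 will fix a constant $\beta\in(0,1)$ that depends only on $d$. Let $\varepsilon$ be a sufficiently small multiple of $\sqrt\beta$, and let $\varepsilon'$ be a sufficiently small multiple of $\varepsilon_0\varepsilon$.

Let $A$ be a maximal $\varepsilon$-separated subset of $\{z\in\mathbb R^d:1\le|z|\le4\}$. For each $z\in A$, choose a unit vector $v_z\perp z$. This is possible because $d\ge2$.

Take $k\asymp n$ disjoint geodesic balls $B_1,\dots,B_k\subset\mathcal M_1$ of radius $8h$. In each, use normal coordinates divided by $h$. Call $B_i$ a *cage* if its samples are exactly the following:

- for each $z\in A$, one sample within $\varepsilon'/100$ of $z$ and one within $\varepsilon'/100$ of $z+\varepsilon'v_z$, called *guards*;
- two *central* samples within $\varepsilon'/100$ of the origin, whose unscaled distance is at most $\delta$.

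Since $\delta=o(h)$, the balls are cages independently, each with probability $p\asymp(\delta/h)^d$. The expected number of cages is

$$\mu=kp\asymp n^2\delta^d\asymp t^2.$$

Let $x_0$ be a central sample of a cage $B_i$. We show that three kinds of inner samples $y$ outside the central pair cannot select $x_0$.

*Guards.* A guard is regular, and its nearest neighbor is its partner. All other samples are at distance at least $\varepsilon h/2$. The directions to the partner and to $x_0$ are perpendicular to within $1/10$. Lemma 5 therefore applies.

*Irregular samples.* The central pair is tight, and an irregular $y$ belongs to a different tight pair. By $\Omega_2$ and Lemma 6, $y$ is too far away to select $x_0$.

*Regular samples outside $B_i$ with $s_y>\beta h$.* Suppose that $y$ selects $x_0$, at distance $r_0\ge7h$. The empty region of Lemma 4 includes the points with

$$r_0-\tfrac52h\le r\le r_0-2h,\qquad0\le\theta\le\sqrt{\beta/2}\;h/r_0,\qquad g_T\cdot v\ge0.$$

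Up to bounded distortion, this set is a half-cylinder of length $h/2$ and radius of order $\sqrt\beta h$. It lies at distance between $1.5h$ and $3.5h$ from the center of $B_i$. It therefore contains a ball of radius $\gtrsim\sqrt\beta h$ inside the guarded annulus. By the choice of $\varepsilon$, this ball contains a guard, a contradiction.

**Step 3: The remaining samples.** It remains to consider regular samples $y\notin B_i$ with $s_y\le\beta h$.

Consider an ordered pair $(y,y')$ of inner samples with

$$7h\le r_0:=|y-x_0|\le1,\qquad s:=|y-y'|\le\beta h.$$

Write $x_0=x(r_0,u_0)$ in polar coordinates at $y$. Choose, measurably, an orthonormal basis of the space orthogonal to $y$ and $u_0$. Each of its $2^{d-1}$ closed orthants $O$ defines a sector

$$\Big\{x(r,u_0\cos\theta+v\sin\theta):\ \tfrac{r_0}4\le r\le\tfrac{r_0}2,\ \ 0\le\theta<\sqrt{s/(3r_0)},\ \ v\in O,\ |v|=1\Big\}.$$

Call $(y,y')$ a *threat of range $r_0$* if $r_0\le20h$ or if one of these sectors contains no sample.

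Every closed half-space through the origin contains an orthant. Thus, by Lemma 4, a remaining sample that selects $x_0$ forms a threat with its nearest neighbor. The definition of a threat involves neither $\lambda_y$ nor $\eta$.

Each sector has volume $\gtrsim r_0^{(d+1)/2}s^{(d-1)/2}$. When $r_0>20h$, it is disjoint from $B_i$. Condition on the samples in the cage $B_i$, and note that $y$ and $y'$ are not among them. Apply the Mecke formula outside $B_i$, and rescale lengths by $h$. For $T\ge7$, the expected number of threats to either central sample with range at least $Th$ is at most

$$C\int_T^\infty\!\!\int_0^\beta r^{d-1}s^{d-1}\exp\!\Big(-\tfrac1Cr^{\frac{d+1}2}s^{\frac{d-1}2}\Big)ds\,dr\ \le\ C\int_T^\infty\min\{\beta^dr^{d-1},r^{-3}\}\,dr.\tag{A.10}$$

Threats with $r\le20$ are included, because the exponential is bounded below there. To obtain the term $r^{-3}$, substitute $s=r^{-(d+1)/(d-1)}s'$ and use $d(d+1)/(d-1)\ge d+2$.

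The constants in (A.10) depend only on $d$. By dominated convergence, we can fix $\beta$ so that the bound is at most $1/2$ for $T=7$. For general $T$, the bound is at most $CT^{-2}$.

**Step 4: Counting.** Set $T=n^{1/(2d)}$. Let $I_i$ indicate that $B_i$ is a cage with no threat of range at most $Th$. Then $p/2\le\mathbb EI_i\le p$.

The variable $I_i$ depends only on the samples within $3Th$ of the center of $B_i$. It is therefore independent of $I_j$ for all but $O(T^d)=O(\sqrt n)$ indices $j$. For every $j\ne i$, we also have $\mathbb EI_iI_j\le p^2$. Since $p=O(n^{-1}\log^2n)$,

$$\operatorname{Var}\sum_iI_i\le\mu+C\mu\sqrt n\,p\le2\mu.$$

Chebyshev's inequality gives $\sum_iI_i\ge\mu/4$ with probability at least $1-32/\mu$. By (A.10), the expected number of cages with a threat of range greater than $Th$ is $O(\mu T^{-2})=o(1)$.

Thus, with probability at least $1-C/t^2-o(1)$, there are at least $\mu/4$ cages with no threat. By Steps 2 and 3, the central pair of such a cage is selected by no other inner sample, for any parameters.

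If $F<ne^{-t}$, then (A.9) and Lemma 1 show that the central samples select nothing outside their pair. Each of these cages then contains a separate component of the induced graph. Hence $Q\ge\mu/4\ge t^2/C$. ∎

### A.4 Proof of Theorem 2

Here $d=1$ and $\zeta=C_0n^{-1}\log n$. With high probability, all distances between consecutive samples lie in $[n^{-2}/\log n,\ \zeta]$. We work on this event.

**Proposition 1.** *If $\Lambda\le n^2/(C\log^2n)$ with $C$ sufficiently large, then each sample $y$ selects only among its two neighbors $x_-,x_+$ along its curve. Moreover,*

$$|g|\le2,\qquad |m-1|+|\tau y/\eta|=O(n^{-3}).$$

*Proof.* Solve (WMC) using only $x_-$ and $x_+$, with the added constraints $c_\pm\ge0$. Then $f(x_\pm)\le w(r_\pm)$, with equality when $c_\pm>0$. Identities (A.2) and (A.3) remain valid. We show that this $f$ certifies optimality in the full problem.

*Bounding $\alpha$.* The optimal value is at most $w(s)+\lambda s^2/2=O(1)$. By (A.3), $a=O(1)$ and $|g|=O(\sqrt\lambda)=O(n)$, so $|\tau|=O(n)$. Both $e:=\tau y/\eta$ and $m-1$ are therefore $O(n^{-3})$.

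The inner product of (A.2) with $g$ gives

$$\sum_\pm c_\pm\big(\varphi(r_\pm)-\alpha\big)=\frac{-|g|^2+g\cdot e}{\lambda}\le\frac{|e|^2}4.$$

Since $\sum_\pm c_\pm r_\pm\ge ms$ and $s\ge n^{-2}/\log n$, it follows that

$$\alpha\ge s/2,\qquad\sum_\pm c_\pm r_\pm\le2\alpha,\qquad\zeta^3=o(\alpha).$$

*Bounding $g$.* Let $v$ be a unit tangent at $y$. The points of the curves within distance $2\zeta$ of $y$ have the form $y+ru_\pm(r)$, where $u_\pm(r)$ are unit vectors. Smoothness gives

$$u_\pm(r)=\pm v+O(r),\qquad|u_\pm'(r)|=O(1),\qquad|v\cdot u_\pm'(r)|=O(r).$$

The last estimate uses $u_\pm\cdot u_\pm'=0$. Let $g_N$ be the component of $g$ orthogonal to $v$. By (A.2),

$$|g_N|\le O(\lambda)\sum_\pm c_\pm r_\pm^2+|e|\le O(\lambda\zeta^2)\frac\alpha\zeta+|e|\le\frac{\alpha}{8\zeta},$$

provided that the constant in the statement is large enough.

At the neighbor on the side toward which $(g\cdot v)v$ points, the constraint gives

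$$|g\cdot v|\big(1-O(\zeta^2)\big)-|g_N|\le\frac{\varphi(\zeta)}\zeta-\frac\alpha\zeta.$$

Using $|g|\le|g\cdot v|+|g_N|$ and $\zeta^2=o(\alpha/\zeta)$, we obtain

$$|g|\le\frac{\varphi(\zeta)}\zeta-\frac\alpha{2\zeta}\le2.\tag{A.11}$$

*Checking the other samples.* At any point $x$ at distance $r>2\zeta$ from $y$, inequality (A.11) gives

$$f(x)-w(r)\le\alpha-\frac{r\alpha}{2\zeta}<0.$$

For $r\le2\zeta$, consider the function

$$\frac{f(y+ru_\pm(r))-w(r)}r=\frac\alpha r+g\cdot u_\pm(r)-\frac{\varphi(r)}r.$$

Its derivative is at most $-\alpha/(4\zeta^2)+O(|g_N|+\zeta)<0$. The function is nonpositive at $r=r_\pm$, so it is negative at all farther samples on that side.

Finally, $f(x)\ge-|g|r>-w(r)$ at every sample. For linear weights, this holds because $|g|<1$. For exponential weights, it holds because $w(r)>2r$. Thus (A.1) is satisfied, with strict inequality away from $x_\pm$. ∎

*Proof of (a).* By Proposition 1, $\Gamma$ is a subgraph of the union of the cycles formed by consecutive samples.

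If $y$ does not select $x_+$, then (A.2) gives $g=\lambda m(y-x_-)+O(n^{-3})$. Hence $|y-x_-|\le3/\Lambda$. The same holds with the two sides exchanged. An edge of a cycle can therefore be missing only if both adjacent edges have length at most $3/\Lambda$.

The expected number of such configurations is $O(n(n/\Lambda)^2)=o(1)$. With high probability, all the cycles are complete.

*Proof of (b).* Proposition 1 applies again. Put $\delta=\min\{1/(10K\Lambda),1/(10n)\}$, and take $\asymp n$ disjoint arcs of length $3/n$ on one curve.

Independently, each arc has probability $\gtrsim(n\delta)^2$ of containing exactly four samples that form two pairs of diameter at most $\delta$, one pair within $1/(10n)$ of each trisection point. Lemma 1 applies to all four samples, so the cycle edge between the two pairs is missing.

Since $n^3\delta^2\to\infty$, the number of missing edges tends to infinity in probability. So does the number of components.

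*Proof of (c).* Lemmas 2 and 3, and the count of isolated samples in Step 1 of Section A.3, hold for $d=1$. With $t=\log n$, that count provides, with high probability, a regular inner sample with $s_y\gtrsim n^{-1}\log n$. By Lemma 3, this sample selects an outer sample once $\Lambda\ge Cn^2/\log^2n$. ∎

## B Review of Related Guarantees

**Connectivity of self-expressive graphs.** The closest negative results are [6] and [7]. Both concern linear subspaces and specially constructed data. Wang, Wang and Singh [7] also observe that the Lasso can split a cluster into pairs. You et al. [8] study the balance between preservation and connectivity for the elastic net. In Theorem 1 the data are uniformly random, and it is curvature that prevents the parameter from being increased until the pairs connect.

**Locality-weighted representations.** Peng and Pavlidis [9] give conditions under which a weighted representation uses only the nearest neighbor, and Lemma 1 is a statement of this kind. Mueller, Murphy and Tasissa [10] relate squared-distance weights to Delaunay simplices. Lemma 4 is an analogue of the Delaunay empty-ball property for the weights considered here.

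**Techniques.** Our use of dual certificates follows [1, 4, 5]. Forcing a small component by a guarded local configuration is a standard idea for nearest-neighbor graphs [11]. Here the guards come in sideways pairs, and Step 3 is needed because WMC can create long edges.

**Other graph constructions.** Neighborhood graphs recover separated manifolds [12], and angle-constrained graphs have spectral guarantees even for intersecting manifolds [13, 14]. Those results do not concern the graph produced by (WMC).
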